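# The Cellwise Breakdown Point of Inference with the Alternative *t*-Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The alternative multivariate *t*-distribution gives each coordinate of a normal vector its own Gamma divisor, in order to accommodate outliers in single cells of a data matrix. We determine how many such outliers it tolerates. Each cell of an $n\times p$ matrix is selected independently with probability $\epsilon$, and an adversary overwrites the selected cells. Consider $\nu$ degrees of freedom, a normal prior for the location, and a Wishart prior with fixed shape parameter for the inverse scatter matrix. We show that the breakdown point of the posterior is exactly $1/(1+\nu)$, both when $n\gg p\log(2p)$ and when $p\gg n\log(2n)$. For all proportions of $n$ to $p$, it is at least a positive constant that depends only on $\nu$. In contrast, the breakdown point of the $\ell_1$-penalized maximum likelihood estimator has order $\min(1,n/p)$. It equals $1/(1+\nu)$ when $n\gg p\log(2p)$ and the location is confined to a compact set. We also characterize all fixed sets of cells that the posterior resists.

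**Keywords and phrases:** Alternative *t*-distribution, breakdown point, cellwise contamination, extended Gamma distribution, posterior robustness.

## 1. Introduction

Let $X\sim\mathcal N_p(0,\Sigma)$, and let $Z_1,\dots,Z_p$ be independent $\Gamma(\nu/2,\nu/2)$ variables, independent of $X$. The vector with coordinates $Y_j=\mu_j+X_j/\sqrt{Z_j}$ has the alternative *t*-distribution of Finegold and Drton (2011). Put $\Theta=\Sigma^{-1}$ and $D=\operatorname{diag}(y-\mu)$. Integrating over $u_j=\sqrt{Z_j}$ gives the density

$$
f(y\,|\,\mu,\Theta)=c_{p,\nu}\det(\Theta)^{1/2}J(\nu I+D\Theta D),\qquad
J(A):=\int_{u>0}\prod_j u_j^{\nu}\,e^{-u^\top Au/2}\,du. \tag{1.1}
$$

Throughout, $\nu>0$ is fixed. Our subject is the effect of arbitrarily bad data on inference based on (1.1).

We first explain the question and review earlier work (Section 1.1). We then define two standard procedures and their breakdown (Section 1.2), state the main results (Section 1.3), and describe the plan of the proofs (Section 1.4).

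### 1.1. Motivation

If cells are contaminated independently and $p$ is large, then nearly every row of the data contains an outlier. Methods that downweight whole rows fail in this situation (Alqallaf et al., 2009). This includes the classical multivariate *t*-model, whose breakdown properties were studied by Dümbgen and Tyler (2005).

Finegold and Drton (2011, 2014) proposed separate divisors as a remedy, and developed penalized likelihood and Bayesian procedures for them. The divisors have extended Gamma full conditionals, with densities proportional to $t^{\alpha-1}\exp(-t-2\gamma\sqrt t)$ after rescaling. Liu, Wichura and Drton (2012) constructed efficient rejection samplers for these conditionals, and the model remains in use for contaminated entries (Savidan and El Korso, 2026). However, we know of no breakdown analysis of the resulting procedures. The following informal calculation shows why one cannot simply argue column by column.

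**Example 1.1.** Let $p=1$, $\mu=0$ and $\Sigma=\sigma^2$. As $\sigma$ grows, the density of an ordinary observation falls like $\sigma^{-1}$, while that of a far outlier rises like $\sigma^\nu$. The two effects balance when the fraction of outliers is $1/(1+\nu)$.

Now let $\Sigma=I+\sigma^2aa^\top$, where $a$ has $s$ nonzero entries. A row with suitably signed outliers in those $s$ positions gains a factor $\sigma^{\nu s}$, while an ordinary row still loses only $\sigma^{-1}$. Correlation thus lets outliers in different columns reinforce each other. Directions of every rank and on many scales have to be controlled at once.

Cellwise breakdown bounds that do not depend on $p$ are known for estimators designed for that purpose, even with adversarial positions (Öllerer and Croux, 2015; Loh and Tan, 2018; Raymaekers and Rousseeuw, 2024). On the Bayesian side, Gagnon and Hayashi (2023) treat Student regression with a scalar response. Hamura, Irie and Sugasawa (2025) obtain multivariate posterior robustness in a different model, with log-Pareto scale variables. Polynomial tails are harder in one respect: as the example shows, a far outlier keeps pulling on the scatter matrix.

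### 1.2. Two procedures

Let $y$ be an $n\times p$ matrix with rows $y_i$, and let $L(\mu,\Theta;y)=\prod_i f(y_i\,|\,\mu,\Theta)$. Write $\mathcal P$ for the cone of positive definite matrices.

*a) The posterior.* The location $\mu$ has a normal prior. Independently, $\Theta$ has the Wishart prior with density proportional to

$$
\det(\Theta)^{(\delta-2)/2}\exp\{-\operatorname{tr}(\Phi\Theta)/2\},\qquad \delta>0,\ \Phi\in\mathcal P. \tag{1.2}
$$

*b) The estimator.* For a given $\rho>0$, maximize

$$
\log L(\mu,\Theta;y)-\rho\sum_{j,k}|\Theta_{jk}| \tag{1.3}
$$

over $\mathcal M\times\mathcal P$. Here $\mathcal M$ is either $\mathbb R^p$ or a nonempty compact set, such as a known center. We always mean global maximizers.

A *pattern* is a set $S$ of cells. Fix any clean data matrix $y^0$, and let $\mathcal Y(S)$ consist of all matrices that agree with $y^0$ outside $S$. The posterior *resists* $S$ if the posteriors for $y\in\mathcal Y(S)$ form a tight family on $\mathbb R^p\times\mathcal P$. The estimator *resists* $S$ if all maximizers for all $y\in\mathcal Y(S)$ lie in one compact subset of $\mathcal M\times\mathcal P$. Otherwise the procedure *breaks down*.

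In a *random pattern*, each cell belongs to $S$ independently with probability $\epsilon$. Only the positions are random; the values may be chosen with full knowledge of $S$ and $y^0$. We call $\epsilon^*$ the *breakdown point* along a sequence of sizes $(n,p)$ if the probability of resistance tends to 1 for $\epsilon<\epsilon^*$ and to 0 for $\epsilon>\epsilon^*$.

### 1.3. Main results

Put $\epsilon_\nu:=e^{-20(\nu+1)}$. The positive constants $c_1,c_2$ below depend only on $\nu$ and, in statements that compare $\epsilon$ with $1/(1+\nu)$ or $1/(2+\nu)$, on $\epsilon$. The probability bounds hold simultaneously for all $y^0$.

**Theorem 1.1.** *Let $S$ be a random pattern, and put $\bar n=\max(n,p)$ and $\underline n=\min(n,p)$.*

*(i) If $\epsilon<1/(1+\nu)$ and $\bar n\ge c_1\underline n\log(2\underline n)$, the posterior resists $S$ with probability at least $1-c_1e^{-c_2\bar n}$.*

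*(ii) If $\epsilon>1/(1+\nu)$ and $\bar n\ge c_1(\underline n+\delta)$, it breaks down with probability at least $1-e^{-c_2\bar n}$.*

*(iii) If $\epsilon\le\epsilon_\nu$, then for all $n$ and $p$ it resists $S$ with probability at least $1-2e^{-\bar n}$.*

**Theorem 1.2.** *Let $S$ be a random pattern.*

*(i) If $\epsilon<1/(1+\nu)$, $n\ge c_1p\log(2p)$ and $\mathcal M$ is compact, the estimator resists $S$ with probability at least $1-c_1e^{-c_2n}$. The same holds for $\mathcal M=\mathbb R^p$ if $\epsilon<1/(2+\nu)$.*

*(ii) If $\epsilon>1/(1+\nu)$, or if $\epsilon\ge 2n/(\nu p)$, it breaks down with probability at least $1-e^{-c_2n}$.*

*(iii) If $\epsilon\le\epsilon_\nu\min(1,n/p)$, it resists $S$ with probability at least $1-c_1e^{-c_2n}$.*

*Parts (ii) and (iii) hold for either choice of $\mathcal M$.*

For example, let $\nu=3$ and $p\gg n\log(2n)$. The posterior then tolerates any fixed contamination rate below 25%, although almost every row is affected. Under the same conditions, with $n\to\infty$, the estimator tolerates no fixed positive rate. So in high dimensions, sampling from the posterior and maximizing the penalized likelihood differ fundamentally in their robustness. The constant $\epsilon_\nu$ is very small and serves only to establish orders of magnitude.

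### 1.4. Outline of the paper

Section 2 compares the likelihood with an explicit product of principal minors of $\Sigma$. Section 3 turns this comparison into criteria for a fixed pattern. The criterion for the posterior is exact, and it is symmetric in rows and columns. Section 4, the core of the paper, verifies the criteria for random patterns. Section 5 combines these results to prove the main theorems. Section 6 examines variations of the setting, and Section 7 lists what remains open.

## 2. The likelihood in the presence of outliers

Fix a pattern $S$. Let $S_i$ be the set of its cells in row $i$, viewed as a set of columns, and let $C_i$ be the complementary set of clean columns. Put $s_i=|S_i|$, and let $m_j$ be the number of cells of $S$ in column $j$. Principal submatrices are written $\Sigma_C$, and empty determinants equal 1.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $n,p,\nu,S,y^0$, the prior and the penalty. They never depend on the outlying values or on $(\mu,\Theta)$. The same applies to terms $O(1)$ and to the exponent $N$, whose value may change between occurrences.

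The function $J$ in (1.1) is decreasing in the positive semidefinite order and is homogeneous. Hence $A\preceq cA'$ implies $J(A')\lesssim J(A)$ for a constant $c$. For positive definite $A$ of order $m$, put

$$
G(A):=\det(A)^{-1/2}\prod_j (A^{-1})_{jj}^{\nu/2}.
$$

**Lemma 2.1.** *One has $\int_{\mathbb R^m}\prod_j|u_j|^\nu e^{-u^\top Au/2}\,du\asymp G(A)$. In particular, $J(A)\lesssim G(A)$.*

*Proof.* The ratio of the two sides is $(2\pi)^{m/2}E\prod_j|W_j|^\nu$, where $W$ is a normal vector with standard margins. By the inequalities of Jensen and Hölder, the expectation lies between $\exp(m\nu E\log|W_1|)$ and $E|W_1|^{m\nu}$. □

For $j\notin C$, let $v_j(C;\Sigma)$ be the conditional variance of $X_j$ given $X_C$ when $X\sim\mathcal N(0,\Sigma)$. It increases with $\Sigma$, decreases with $C$, and is at least 1 if $\Sigma\succeq I$. Define

$$
Q(\Sigma):=\prod_{i=1}^n\Big\{\det(\Sigma_{C_i})^{-1/2}\prod_{j\in S_i}v_j(C_i;\Sigma)^{\nu/2}\Big\}
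=\prod_{i=1}^n\det(\Theta)^{1/2}G(\Theta_{S_i}). \tag{2.1}
$$

The second equality is the Schur complement formula. Finally, put

$$
w(y):=\prod_{i,j}(1+|y_{ij}|)^{-\nu-1},\qquad \lambda:=1+\|\Theta\|,\qquad \omega:=\lambda(1+|\mu|),
$$

where $\|\cdot\|$ is the operator norm. Let $R$ be the diagonal matrix with entries $R_j:=1+|\mu_j|$.

**Theorem 2.1.** *(i) Let $K=I+\lambda R^{-1}\Sigma R^{-1}$. For all $y\in\mathcal Y(S)$,*

$$
\frac{L(\mu,\Theta;y)}{w(y)}\lesssim\lambda^{np/2}\prod_jR_j^{(\nu+2)m_j-n}\;Q(K)\lesssim\omega^NQ(\Sigma). \tag{2.2}
$$

*(ii) On any fixed compact set of parameters, $L(\mu,\Theta;y)\asymp w(y)$ uniformly in $y$.*

*(iii) For $\sigma\in\{-1,1\}^S$, let $y^{\sigma,M}\in\mathcal Y(S)$ have entries $\sigma_{ij}M$ on $S$. Then*

$$
\liminf_{M\to\infty}\sum_\sigma\frac{L(\mu,\Theta;y^{\sigma,M})}{w(y^{\sigma,M})}\gtrsim\omega^{-N}Q(\Sigma).
$$

*Proof.* (i) Consider row $i$, write $r=y_i-\mu$, and put $\Theta_0=\Theta/\lambda\preceq I$. By (1.1),

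$$
f(y_i\,|\,\mu,\Theta)\le\lambda^{p/2}f(y_i\,|\,\mu,\Theta_0).
$$

Let $B$ be diagonal with entries $b_j=1+|r_j|$. Let $\tilde D$ be $B$ with the signs of $r$ attached, so that $\|\tilde D-D\|=1$. Then

$$
\tilde D(\Theta_0+B^{-2})\tilde D=I+\tilde D\Theta_0\tilde D\preceq 3I+2D\Theta_0D.
$$

Lemma 2.1 now gives

$$
f(y_i\,|\,\mu,\Theta_0)\lesssim\Big(\frac{\det\Theta_0}{\det(\Theta_0+B^{-2})}\Big)^{1/2}\prod_jb_j^{-\nu-1}\tau_j^\nu,\qquad \tau_j^2:=\big[(\Theta_0+B^{-2})^{-1}\big]_{jj}. \tag{2.3}
$$

Clearly $\tau_j\le b_j$.

For $j\in C_i$ we have $b_j\asymp R_j$. Thus $\Theta_0+B^{-2}$ dominates a constant multiple of $\Theta_0+R^{-2}P$, where $P$ is the coordinate projection on $C_i$. The latter matrix is the conditional precision of $X\sim\mathcal N(0,\lambda\Sigma)$ given the $C_i$-coordinates of $R^{-1}X+\xi$, with $\xi$ independent and standard normal. The vector $R^{-1}X+\xi$ has covariance $K$. Therefore the determinant factor in (2.3) is $\lesssim\det(K_{C_i})^{-1/2}$, and

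$$
\tau_j^2\lesssim R_j^2\,v_j(C_i;K)\qquad\text{for } j\in S_i.
$$

It remains to bound $(1+|y_{ij}|)^{\nu+1}b_j^{-\nu-1}\tau_j^\nu$. For $j\in C_i$ this is $\lesssim R_j^{-1}$. For $j\in S_i$, use $1+|y_{ij}|\le2\max(b_j,R_j)$. The expression is then $\lesssim\tau_j^\nu$ if $b_j\ge R_j$, and $\lesssim R_j^{\nu+1}$ otherwise. In both cases it is $\lesssim R_j^{\nu+1}v_j(C_i;K)^{\nu/2}$. Multiplying over all cells gives the first inequality in (2.2).

For the second inequality, note that $\lambda\Sigma\succeq I$, so

$$
\Sigma\preceq RKR=R^2+\lambda\Sigma\preceq2\omega^2\Sigma.
$$

Each determinant and conditional variance in (2.1) therefore changes by at most a factor $(2\omega)^N$ when $\Sigma$ is replaced by $K$.

(ii) On a compact set, $\nu I+D\Theta D$ lies between constant multiples of $B^2$. Moreover, $J(B^2)$ is proportional to $\prod_jb_j^{-\nu-1}$, and $b_j\asymp1+|y_{ij}|$.

(iii) Split $D$ into its parts on $S_i$ and on $C_i$. The inequality $|a+b|^2\le2|a|^2+2|b|^2$ shows that $\nu I+D\Theta D$ is dominated by a constant multiple of

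$$
(\nu I+D_{S_i}\Theta_{S_i}D_{S_i})\oplus\omega^2I_{C_i}.
$$

Hence $J(\nu I+D\Theta D)\gtrsim\omega^{-N}J(\nu I+D_{S_i}\Theta_{S_i}D_{S_i})$. Substitute $x_j=r_ju_j$ in the last integral and multiply by $M^{(\nu+1)s_i}$. By dominated convergence, the result tends to the integral of $\prod_j|x_j|^\nu e^{-x^\top\Theta_{S_i}x/2}$ over the orthant specified by the signs in row $i$. Summing over these signs gives a quantity $\asymp G(\Theta_{S_i})$, by Lemma 2.1. The sum over $\sigma$ factors over the rows, so (2.1) completes the proof. □

## 3. Criteria for a fixed pattern

Call $S$ *subcritical* if there is a $\theta>0$ such that

$$
Q(K)\lesssim\det(K)^{-\theta}\qquad\text{for all } K\succeq I. \tag{3.1}
$$

**Theorem 3.1.** *(i) The function (1.3) has a maximizer for every $y$. If $S$ is subcritical, the estimator resists $S$, provided that $\mathcal M$ is compact or that $\max_jm_j<n/(\nu+2)$.*

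*(ii) If $Q$ is unbounded on $\{K\succeq I\}$, the estimator breaks down. This happens in particular if $(1+\nu)m_j>n$ for some $j$, or if $\nu s_i>n-1$ for some $i$.*

*Proof.* (i) Fix $\mu_0\in\mathcal M$, and consider any parameter at which (1.3) is at least its value at $(\mu_0,I)$. By Theorem 2.1(i) and (ii), such a parameter satisfies

$$
1\lesssim\Big(\lambda^{np/2}e^{-\rho\sum|\Theta_{jk}|}\Big)\Big(\prod_jR_j^{(\nu+2)m_j-n}\Big)\det(K)^{-\theta}.
$$

Each of the three factors is bounded above, so each is bounded away from zero. It follows that $\Theta$, $\mu$ and $K$ are bounded, and then so is $\Sigma$. All these parameters therefore lie in one compact set. Applying this conclusion to the empty pattern, which is subcritical, with $y^0=y$ shows that the continuous function (1.3) attains its supremum.

(ii) Suppose the estimator resists $S$. By Theorem 2.1(ii), the maximum of (1.3) is at most $\log w(y)+O(1)$ on $\mathcal Y(S)$. At the parameters $(\mu_0,K^{-1})$ with $K\succeq I$, both the penalty and $\omega$ are bounded. Thus $L(\mu_0,K^{-1};y)\lesssim w(y)$, and Theorem 2.1(iii) gives $Q(K)\lesssim1$.

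For the last claim, take $K=I+taa^\top$ and let $t\to\infty$. If $a$ is the $j$th unit vector, then $Q(K)=(1+t)^{((1+\nu)m_j-n)/2}$. If $a$ is the indicator vector of $S_i$, then $Q(K)\ge(1+t)^{\nu s_i/2}(1+tp)^{-(n-1)/2}$. □

To treat the posterior, identify $\mathbb R^S$ with the $n\times p$ matrices $X=(x_{ij})$ that vanish outside $S$, and put

$$
\mathcal I(S):=\int_{\mathbb R^S}\prod_{(i,j)\in S}|x_{ij}|^\nu\,\det(I+X^\top X)^{-(n+p+\delta-1)/2}\,dX. \tag{3.2}
$$

Write $S^\top$ for the transposed pattern, which is a pattern in a matrix with $p$ rows and $n$ columns.

**Theorem 3.2.** *(i) The posterior resists $S$ if and only if $\mathcal I(S)<\infty$.*

*(ii) It resists $S$ if either $S$ or $S^\top$ is subcritical.*

*(iii) It breaks down if some row or column contains at least $(n+p+\delta-1)/(1+\nu)$ cells of $S$.*

*Proof.* (i) By (2.1) and Lemma 2.1,

$$
Q(\Sigma)\asymp\det(\Theta)^{n/2}\int_{\mathbb R^S}\prod|x_{ij}|^\nu e^{-\operatorname{tr}(\Theta X^\top X)/2}\,dX.
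$$

For each fixed $t>0$ we have $\det(tI+X^\top X)\asymp\det(I+X^\top X)$. Tonelli's theorem and the Wishart integral then give

$$
\int_{\mathcal P}Q(\Sigma)\det(\Theta)^{(\delta-2)/2}e^{-t\operatorname{tr}(\Theta)/2}\,d\Theta\asymp\mathcal I(S). \tag{3.3}
$$

Let $\Pi$ be the prior. Powers of $\lambda$ and the matrix $\Phi$ can be absorbed by changing $t$, and $\mu$ has moments of all orders. So each of the two integrals $\int\omega^{\pm N}Q\,d\Pi$ is finite exactly when $\mathcal I(S)$ is.

Theorem 2.1(ii) gives $\int L\,d\Pi\gtrsim w(y)$. By (2.2), every posterior therefore has density $\lesssim\omega^NQ$ with respect to $\Pi$. If $\mathcal I(S)<\infty$, all posteriors are dominated by one finite measure, and they form a tight family.

Conversely, suppose the family is tight. Then one compact set has posterior probability at least $1/2$ for every $y\in\mathcal Y(S)$, and Theorem 2.1(ii) gives $\int L\,d\Pi\lesssim w(y)$. Theorem 2.1(iii) and Fatou's lemma imply

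$$
\int\omega^{-N}Q\,d\Pi<\infty. \tag{3.4}
$$

Hence $\mathcal I(S)<\infty$.

(ii) Suppose $S$ is subcritical. Since $Q$ is homogeneous and $\lambda\Sigma\succeq I$, we get $Q(\Sigma)\lesssim\lambda^N$ for all $\Sigma$. So the integral in (3.3) is finite. Next, $\det(I+X^\top X)=\det(I+XX^\top)$, and the exponent in (3.2) is symmetric in $n$ and $p$. Thus $\mathcal I(S)=\mathcal I(S^\top)$, which settles the other case.

(iii) By symmetry, consider column $j$. Let $\xi\in\mathbb R^{m_j}$ hold the variables in that column, and restrict all other variables in (3.2) to $[1,2]$. Hadamard's inequality gives $\det(I+X^\top X)\lesssim1+|\xi|^2$. In polar coordinates, the integral over $\xi$ diverges when $(1+\nu)m_j\ge n+p+\delta-1$. □

## 4. Analysis of random patterns

For $K\succeq I$, put

$$
V(K):=\sum_i\sum_{j\in S_i}\log v_j(C_i;K),\qquad W(K):=\sum_i\log\det K_{C_i}.
$$

Then

$$
2\log Q=\nu V-W\qquad\text{and}\qquad n\log\det K\le V+W. \tag{4.1}
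$$

The inequality is Hadamard's inequality for the conditional covariance matrix of $X_{S_i}$ given $X_{C_i}$, summed over $i$. To prove subcriticality we must bound $V$ simultaneously for all $K$, including matrices chosen after seeing $S$.

### 4.1. Contamination rates up to the sharp threshold

**Theorem 4.1.** *If $\epsilon<1/(1+\nu)$ and $n\ge c_1p\log(2p)$, a random pattern is subcritical with probability at least $1-c_1e^{-c_2n}$.*

The proof hides a random set of cells. Whether a hidden cell is well predicted by the visible clean cells does not depend on whether it is itself contaminated. A bound for hidden clean cells can therefore be transferred to hidden contaminated cells.

The bound for clean cells is a leave-one-out argument for leverage scores, of the kind used by Cohen et al. (2015). It is also related to the area theorem for erasure codes (Ashikhmin, Kramer and ten Brink, 2004). For uniformity we use the following result of Warren (1968): if $m\ge d$, then $m$ real polynomials of degree at most $g$ in $d$ variables realize at most $(4egm/d)^d$ sign vectors in $\{-1,1\}^m$.

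*Proof.* We may assume $\epsilon>0$ and $n\ge p$. Choose constants with

$$
\nu<\nu_1<\nu_2<\frac{1-\epsilon}{\epsilon},\qquad(1-\eta)^2=\frac{\nu_1}{\nu_2},\quad 0<\eta<1,\qquad\kappa=\frac{1+\nu}{1+\nu_1},\qquad\theta=\frac{1-\kappa}{2}.
$$

Since $\epsilon\nu_2<1-\epsilon$, there is a $\zeta>0$ with

$$
\epsilon e^{\zeta\nu_2}+(1-\epsilon)e^{-\zeta}\le1. \tag{4.2}
$$

*Step 1: free coordinates.* Let $F$ be a $p\times k$ matrix with $1\le k\le p$, and let $F_C$ consist of its rows in $C$. Call $j\notin C$ *free given $C$* if $v_j(C;I+FF^\top)>1/\eta$. This property is preserved when $C$ shrinks. It is equivalent to

$$
\det(I_k+F_{C\cup j}^\top F_{C\cup j})-\eta^{-1}\det(I_k+F_C^\top F_C)>0, \tag{4.3}
$$

a polynomial inequality of degree at most $2k$ in the entries of $F$.

Let $d(C;F)$ be the sum of $x/(1+x)$ over the eigenvalues $x$ of $F_CF_C^\top$. This quantity increases with $C$. The diagonal entries of $(I+F_CF_C^\top)^{-1}$ are reciprocals of conditional variances, so

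$$
d(C;F)=\sum_{j\in C}\Big(1-\frac1{v_j(C\setminus j;I+FF^\top)}\Big).
$$

Consequently,

$$
\#\{j\in C: j\text{ is free given }C\setminus j\}\le\frac{d(C;F)}{1-\eta}. \tag{4.4}
$$

Let $\varphi(F)$ count the cells $(i,j)\in S$ for which $j$ is free given $C_i$, and put

$$
\Delta_k:=\sup_{F\in\mathbb R^{p\times k}}\Big\{\nu_1\varphi(F)-\sum_id(C_i;F)\Big\}.
$$

We will show that with high probability $\Delta_k\le\theta nk$ for all $k$.

*Step 2: hiding cells.* Let $H$ contain each cell independently with probability $\eta$, independently of $S$. Write $H_i$ for its part in row $i$, and define

$$
U(F):=\{(i,j)\in H: j\text{ is free given }C_i\setminus H_i\},\qquad\xi(U):=\nu_2|U\cap S|-|U\setminus S|.
$$

Fix $S$ and $F$, and average over $H$. Since freeness is preserved when $C_i$ shrinks,

$$
E_H|U(F)\cap S|\ge\eta\,\varphi(F).
$$

For $j\in C_i$, let $\mathcal E_{ij}$ be the event that $j$ is free given $C_i\setminus(H_i\cup j)$. This event is independent of whether $j\in H_i$. Therefore

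$$
E_H|U(F)\setminus S|=\frac{\eta}{1-\eta}\sum_i\sum_{j\in C_i}P_H(\mathcal E_{ij},\ j\notin H_i)\le\frac{\eta}{(1-\eta)^2}\sum_id(C_i;F).
$$

The last step applies (4.4) to $C_i\setminus H_i$ and uses the monotonicity of $d$. With $\beta=\eta\nu_2/\nu_1$, the two estimates give

$$
\beta\Delta_k\le\sup_FE_H\,\xi(U(F))\le E_H\sup_F\xi(U(F)). \tag{4.5}
$$

*Step 3: counting.* Condition on $H$ and on $S\setminus H$. This determines the family $\{U(F):F\in\mathbb R^{p\times k}\}$. Its members are described by at most $np$ inequalities of the form (4.3), in $kp$ variables. Pick one $F$ for each member, and subtract a small positive constant from the polynomials, so that all signs at these points are strict. Warren's bound shows that the family has at most $(8en)^{kp}$ members.

Under this conditioning, the cells of $H$ still belong to $S$ independently with probability $\epsilon$. By (4.2), each member $U$ has $Ee^{\zeta\xi(U)}\le1$. Jensen's inequality and (4.5) give

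$$
Ee^{\zeta\beta\Delta_k}\le E\sup_Fe^{\zeta\xi(U(F))}\le(8en)^{kp}.
$$

For $c_1$ large enough, our assumption implies $p\log(8en)\le\zeta\beta\theta n/2$. Markov's inequality then yields

$$
P(\Delta_k>\theta nk)\le e^{-\zeta\beta\theta nk/2}.
$$

Summing over $k$ gives the required probability. Assume from now on that $\Delta_k\le\theta nk$ for all $k$.

*Step 4: integrating over scales.* Let $K\succeq I$ and $t\ge1$. Let $k(t)$ be the number of eigenvalues of $K$ above $t$. Write the corresponding spectral part of $K/t$ as $FF^\top$, where $F$ has $k(t)$ columns. Then

$$
FF^\top\preceq K/t\preceq I+FF^\top.
$$

By the right inequality, $v_j(C_i;K)>t/\eta$ implies that $j$ is free given $C_i$. By the left one, $d(C_i;F)\le\operatorname{tr}\{K_{C_i}(K_{C_i}+tI)^{-1}\}$. Hence

$$
\nu_1\,\#\{(i,j)\in S:v_j(C_i;K)>t/\eta\}\le\sum_i\operatorname{tr}\{K_{C_i}(K_{C_i}+tI)^{-1}\}+\theta nk(t).
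$$

This also holds when $k(t)=0$, since the left side then vanishes.

Integrate against $dt/t$ over $[1,\infty)$. For $x\ge1$,

$$
\int_1^\infty\frac{x}{x+t}\frac{dt}{t}=\log(1+x)\le\log x+\log2,
\qquad\text{and also}\qquad
\int_1^\infty k(t)\frac{dt}{t}=\log\det K.
$$

We obtain $\nu_1V\le W+\theta n\log\det K+O(1)$. By (4.1) and the definition of $\kappa$,

$$
2\log Q=\kappa(\nu_1V-W)-(1-\kappa)(V+W)\le-\theta n\log\det K+O(1).
$$

So $S$ is subcritical. □

### 4.2. Arbitrary dimensions

The next theorem has no logarithmic factor, at the price of a much smaller constant.

**Theorem 4.2.** *If $\epsilon\le\epsilon_\nu\min(1,n/p)$, a random pattern is subcritical with probability at least $1-2e^{-n}$.*

The idea is that a matrix of low rank cannot have many large entries inside a random pattern. We count such matrices by a sparse basis of rows, as Golovnev, Regev and Weinstein (2018) do for the minrank of random graphs. Since our small entries need not vanish, we adapt the zero-pattern argument of Rónyai, Babai and Ganapathy (2001) as follows. Put $\Gamma=2^{np}$.

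**Lemma 4.1.** *Let $P_e$, $e\in\mathcal E$, be at most $np$ real polynomials of degree at most 2 in $d$ variables. Call $U\subseteq\mathcal E$ separated if there is a point $z_U$ at which $|P_e|\ge\Gamma$ for $e\in U$ and $|P_e|\le1/\Gamma$ for $e\notin U$. There are at most $\binom{2u+d}{d}$ separated sets of size $u$.*

*Proof.* Put $P_U=\prod_{e\in U}P_e$. For distinct separated sets $U$ and $U'$, we have $|P_{U'}(z_U)|\le|P_U(z_U)|/\Gamma$. There are fewer than $\Gamma$ choices of $U'$, so the matrix with entries $P_{U'}(z_U)$ is strictly diagonally dominant. Hence the polynomials $P_U$ are linearly independent. Those with $|U|=u$ have degree at most $2u$, and the space of such polynomials has dimension $\binom{2u+d}{d}$. □

*Proof of Theorem 4.2.* Put $\eta=1/(4(1+\nu))$, so that $\epsilon_\nu=e^{-5/\eta}$.

*Step 1: a likely event.* Each $s_i$ has mean at most $\epsilon_\nu n$. The Chernoff bound gives

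$$
P(s_i>\eta n)\le(e\epsilon_\nu/\eta)^{\eta n}\le e^{-3n}.
$$

Fix a set $T$ of $k\ge1$ rows. Condition on the pattern in these rows, and suppose that $s_i\le\eta n$ for $i\in T$. Consider matrices whose rows in $T$ vanish outside $S$ and whose other rows are linear combinations of those in $T$. The entries in the other rows are quadratic polynomials in at most $2kn$ variables, namely the nonzero entries of the rows in $T$ and the coefficients of the combinations.

The pattern in the other rows is independent of these polynomials. By Lemma 4.1, the probability that $S$ contains a separated set of size at least $\eta kn$ is at most

$$
\sum_{u\ge\eta kn}2^{2u+2kn}\epsilon^u\le\sum_{u\ge\eta kn}e^{2u/\eta}e^{-5u/\eta}\le2e^{-3kn}.
$$

There are at most $n^k$ choices of $T$. So with probability at least $1-2e^{-n}$, all $s_i\le\eta n$, and for no $T$ does $S$ contain such a set. Assume this from now on.

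*Step 2: an inequality for matrices supported on $S$.* We claim that

$$
\sum_{i,j}\log_+(x_{ij}^2)\le2\eta n\log\det(I+X^\top X)+O(1)\qquad\text{for all } X\in\mathbb R^S. \tag{4.6}
$$

Given $t\ge1$, choose a set $T$ of rows that maximizes $\det(X_TX_T^\top)\,t^{-2|T|}$, and put $k=|T|$. Adding a row cannot increase this quantity. So every row of $X$ is within distance $t$ of its projection on the span of the rows in $T$. Let $\tilde X$ be the matrix of these projections.

Removing a row cannot increase the quantity either. So the diagonal entries of $(X_TX_T^\top)^{-1}$ are at most $t^{-2}$, and its trace is at most $n/t^2$. It follows that $k\le k(t)$, where $k(t)$ now denotes the number of singular values of $X$ that are at least $t/\sqrt n$.

Suppose that no $|x_{ij}|$ lies in $(t,3\Gamma^2t)$. Then the cells outside the rows $T$ with $|x_{ij}|>t$ form a separated set, as witnessed by $\tilde X/(2\Gamma t)$. This set is contained in $S$, so it has at most $\eta kn$ elements. The rows in $T$ contain at most $\eta kn$ further nonzero entries. Thus

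$$
\#\{(i,j):|x_{ij}|>t\}\le2\eta n\,k(t).
$$

If $T$ is empty, the left side is zero and the bound holds as well.

The excluded values of $t$ have measure at most $np\log(3\Gamma^2)$ under $dt/t$. Integrating the last bound against $2\,dt/t$ over $[1,\infty)$ proves (4.6).

*Step 3: subcriticality.* Let $K\succeq I$. For each $i$ there is a vector $x_i$ supported on $S_i$ such that

$$
x_i^\top K^{-1}x_i\le4p\qquad\text{and}\qquad x_{ij}^2\ge\frac{v_j(C_i;K)}{4p^2}\quad\text{for } j\in S_i.
$$

Indeed, draw $x_i$ from $\mathcal N(0,K)$ conditioned to vanish on $C_i$. The first requirement fails with probability at most $1/4$, and each of the others fails with probability at most $1/(2p)$.

The matrix $X$ with these rows satisfies $I+X^\top X\preceq(1+4np)K$. So (4.6) gives $V\le2\eta n\log\det K+O(1)$. By (4.1),

$$
2\log Q\le(1+\nu)V-n\log\det K\le-\frac n2\log\det K+O(1).\qquad\square
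$$

## 5. Combining the criteria

*Proof of Theorem 1.1.* Both $S$ and $S^\top$ are random patterns. Apply Theorem 4.1 or Theorem 4.2 to the one with $\bar n$ rows, and then use Theorem 3.2(ii). This proves (i) and (iii).

For (ii), consider one row or column of length $\bar n$. It contains a binomial number of cells of $S$, with mean $\epsilon\bar n$. If $c_1$ is large, the threshold $(n+p+\delta-1)/(1+\nu)$ lies below this mean by at least a fixed multiple of $\bar n$. Hoeffding's inequality and Theorem 3.2(iii) give the claim. □

*Proof of Theorem 1.2.* (i) Combine Theorems 4.1 and 3.1(i). If $\epsilon<1/(2+\nu)$, Hoeffding's inequality bounds the probability that $\max_jm_j\ge n/(\nu+2)$ by $pe^{-c_2n}$, and we have $p\le n$.

(ii) If $\epsilon>1/(1+\nu)$, then $(1+\nu)m_1>n$ except with probability $e^{-c_2n}$. If $\epsilon\ge2n/(\nu p)$, the Chernoff bound gives $P(s_1\le n/\nu)\le e^{-n/(4\nu)}$. In either case Theorem 3.1(ii) applies.

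(iii) Combine Theorems 4.2 and 3.1(i). To check the condition on the columns, put $x=n/(\nu+2)$. We may assume $x\ge1$, by enlarging $c_1$. Since $p\epsilon\le\epsilon_\nu n$ and $\epsilon\le\epsilon_\nu$,

$$
P\big(\max_jm_j\ge x\big)\le p\,\{e(\nu+2)\epsilon\}^x\le n\,\{e(\nu+2)\epsilon_\nu\}^x\le ne^{-x}.\qquad\square
$$

## 6. Behavior in other settings

**Remark 6.1 (The classical *t*-model).** Replace (1.1) by the density proportional to $\det(\Theta)^{1/2}(\nu+r^\top\Theta r)^{-(\nu+p)/2}$, where $r=y-\mu$. Set the $m_j$ selected cells of column $j$ equal to $M$, and leave all other cells unchanged. On compact parameter sets the likelihood has order $M^{-(\nu+p)m_j}$. At $\Sigma=I+M^2e_je_j^\top$, with $e_j$ the $j$th unit vector, it has order $M^{-n}$ and the penalty is bounded. So the classical estimator breaks down once $m_j>n/(\nu+p)$. In the setting of Theorem 1.2(i) with compact $\mathcal M$, separate divisors thus raise the breakdown point from at most $1/(\nu+p)$ to $1/(\nu+1)$.

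**Remark 6.2 (Whole rows).** Some assumption on the positions is needed. If $S$ consists of $m$ whole rows, then

$$
Q(K)=\det(K)^{-(n-m)/2}\prod_jK_{jj}^{\nu m/2}.
$$

Since $K_{jj}\le\det K$ for $K\succeq I$, the pattern is subcritical if $m(1+\nu p)<n$. If $m(1+\nu p)>n$, then $Q$ is unbounded along $K=I+t\mathbf 1\mathbf 1^\top$. For compact $\mathcal M$, the critical fraction of whole rows for the estimator is therefore $1/(1+\nu p)$.

**Remark 6.3 (Priors on graphs).** If $S$ is subcritical, the proof of Theorem 3.2 bounds the posterior density by a multiple of $\omega^N$, for any proper prior. So when $\epsilon<1/(1+\nu)$ and $n\ge c_1p\log(2p)$, the conclusion of Theorem 1.1(i) holds for every prior under which $\omega$ has all moments. This includes normal priors for $\mu$ combined with mixtures of hyper inverse Wishart priors over graphs, as in Finegold and Drton (2014).

The protection for $p\gg n$ does not extend to all such mixtures. Suppose that, with positive prior probability, $\Theta$ is block diagonal on $S_i$ and $C_i$ with independent blocks of the form (1.2). Condition (3.4) is necessary for resistance under any prior, and $Q$ factors over the two blocks. The first block involves an $n\times s_i$ pattern with a full row. By Theorem 3.2(iii) and (3.3), condition (3.4) fails when $\nu s_i\ge n+\delta-1$. Selecting a graph can thus bring back the high-dimensional breakdown of Theorem 1.2(ii).

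**Remark 6.4 (The need for a penalty).** With $\rho=0$ and $\mathcal M=\mathbb R^p$, the likelihood is unbounded whenever $n\le2^{p-1}$ and no column has ties. To see this, take $\mu=y_1$, and choose $a\in\{-1,1\}^p$ so that no $y_i-y_1$ with $i\ge2$ has sign vector $\pm a$. Let $\Theta=I+taa^\top$ and $t\to\infty$. The density of $y_1$ grows like $\sqrt t$. For each other row, the hyperplane $a^\top Du=0$ meets the open orthant in (1.1), so the density stays bounded away from zero.

## 7. Conclusion

Under randomly placed cellwise outliers, the alternative *t*-model retains the univariate breakdown point $1/(1+\nu)$ in growing dimension. For the posterior under a full Wishart prior, this holds when either side of the data matrix exceeds the other by a sufficient logarithmic factor. For the penalized estimator with bounded location, it holds when $n\gg p\log(2p)$, while that estimator's breakdown point falls to order $n/p$ when $p\gg n$.

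Three questions remain open. First, when $n$ and $p$ are comparable, we have shown that the breakdown points are bounded away from zero but have not found their values. Second, for the estimator with unrestricted location and $n\gg p\log(2p)$, we have only placed the breakdown point between $1/(2+\nu)$ and $1/(1+\nu)$. Third, resistance is a statement about boundedness, with bounds that may depend on $n$ and $p$. The size of the bias below the breakdown point is not addressed here.
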